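\documentclass[12pt]{amsart}
\usepackage{geometry}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{definition}[thm]{Definition}

\newcommand{\E}{\operatorname{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\di}{\operatorname{Diag}}
\newcommand{\mb}{\mathbf}
\newcommand{\du}{\circ}
\newcommand{\he}{\hat\varepsilon}

\begin{document}

\title[A short proof of the CLT for a homoscedasticity test]{A short proof of the central limit theorem for a homoscedasticity test in fixed design regressions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Homoscedasticity, high-dimensional regression, fixed design, cumulants, Euler circuit}

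\begin{abstract}
We give a short, self-contained proof of the theorem of Bai, Pan and Yin on the asymptotic normality of the coefficient of variation statistic of least squares residuals. It covers fixed and growing dimension, holds with or without homoscedasticity, and needs only eight moments. The cumulants involved are combinations of averaged traces, so the one matrix estimate required is $|\tr\mb M|\le n\|\mb M\|$. We also make explicit two conditions that the original proof uses and its statement omits.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{A brief review of the test and of its proof}

Let the observations follow the linear model
\begin{equation}
y_i=\mb x_i\beta+\varepsilon_i,\qquad \varepsilon_i=\sigma_i\xi_i,\qquad i=1,\dots,n,
\end{equation}
where the $\mb x_i$ are the rows of a nonrandom $n\times p$ matrix $\mb X$ of rank $p$, the $\sigma_i$ are positive, and the $\xi_i$ are i.i.d.\ with a fixed law of mean zero and variance one. The hypothesis of homoscedasticity is
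\begin{equation}
H_0:\ \sigma_1=\cdots=\sigma_n.
\end{equation}

The classical tests of $H_0$, such as those of Breusch and Pagan \cite{BP} and White \cite{W}, are designed for fixed $p$. For growing $p$ and a Gaussian design, Li and Yao \cite{LY} proposed a test based on the coefficient of variation of the squared residuals. Bai, Pan and Yin \cite[Theorem 2.1]{BPY} obtained the central limit theorem for this statistic with a fixed design and symmetric errors.

The proof in \cite{BPY} computes all mixed moments of the numerator and the denominator. It sorts two kinds of graphs into isomorphism classes, counts the leading pairings, and finds the variance by repeated inclusion and exclusion. Its key estimate, a bound for sums over two-edge connected graphs, is quoted from Bai and Silverstein \cite[Section A.4.2]{BS}. Bounds of this kind go back to Yin and Krishnaiah \cite{YK}. Mingo and Speicher \cite{MS} prove the general version by rebuilding the graph as an acyclic network and factorizing an operator on tensor products. The journal article \cite{BPY2} states a joint limit theorem for the sums of squares and of fourth powers of the residuals. We have not seen its full text, but by the account in \cite[Section 4.3]{Y} it also proceeds by the method of moments.

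The purpose of this note is a simpler proof, which does not quote the graph bound. We linearize the statistic first and then take cumulants. Only connected graphs with even degrees appear, and their indices are summed without restrictions. Following an Euler circuit and inserting random signs turns each such sum into the expectation of a single trace, which is at most $n$. The cumulants therefore obey the same bound as those of a sum of $n$ independent variables. No pairings have to be counted for the limit theorem, and the variance needs no inclusion and exclusion.

Several ingredients are borrowed. The use of symmetry to obtain even degrees, and truncation near $n^{1/8}$, come from \cite{BPY}. The formula for cumulants of products is due to Leonov and Shiryaev \cite{LS}. Cumulants are a standard route to normal limits, and were recently applied to even power sums under a sparse correlation assumption in \cite{ZMF}. Enforcing equalities between indices by independent random signs is familiar from data sketching \cite{AMS,DGGR}. Lemma \ref{euler} below is a special case of the bound in \cite{BS,MS}; only its proof is offered as new.

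Section 2 states the theorem and discusses its conditions. Section 3 contains the proof.

\section{Main Theorem and Remarks}

\subsection{The Main Theorem}

Put $\mb P=(p_{ij})=\mb I_n-\mb X(\mb X'\mb X)^{-1}\mb X'$ and $\mb A=(a_{ij})=\mb P\,{\rm diag}(\sigma_1,\dots,\sigma_n)$, so that the vector of least squares residuals is $\he=\mb A\xi$. Let $\mb B=(b_{ij})=\mb A\mb A'$ and $q=n^{-1}\tr\mb B$. We write $\|\cdot\|$ for the spectral norm, $\du$ for the Hadamard product, $\mb A^{\du r}$ for a Hadamard power and $\mb 1$ for the vector of ones. The diagonal of $\mb B$ is denoted by $\di(\mb B)$ as a column vector and by $\mb D_{\mb B}$ as a diagonal matrix. The moments and cumulants of $\xi_1$ are $M_s$ and $\nu_s$. For a symmetric law of variance one,
\[
\nu_4=M_4-3,\quad \nu_6=M_6-15M_4+30,\quad \nu_8=M_8-28M_6-35M_4^2+420M_4-630.
\]

With $T_1=\sum_i\he_i^4$, $Q=\sum_i\he_i^2$ and $T_2=Q^2/n$, the test statistic is
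\begin{equation}
T=\frac{\sum_{i=1}^n(\he_i^2-Q/n)^2}{Q^2/n}=\frac{T_1}{T_2}-1.
\end{equation}
It may be defined arbitrarily when $Q=0$. Let $\mu_1=\E T_1$ and $\mu_2=\E T_2$, let $\Theta$ be the covariance matrix of $(T_1,2qQ)$, and set
\begin{equation}\label{ab}
a=\frac{\mu_1}{\mu_2}-1,\qquad b=\Delta'\Theta\Delta,\qquad \Delta'=\Big(\frac1{\mu_2},-\frac{\mu_1}{\mu_2^2}\Big).
\end{equation}
Multiplying all the $\sigma_i$ by a common factor changes none of $T$, $a$ and $b$.

\begin{thm}\label{main}
Let $\xi_1$ be symmetric with $\E\xi_1^8<\infty$, and let $p/n\to y\in[0,1)$. Suppose that
\[
{\rm (C1)}\quad \|\mb A\|^2=O(q),\qquad\qquad {\rm (C2)}\quad \liminf_{n\to\infty}nb>0.
\]
Then
\[
\frac{T-a}{\sqrt b}\stackrel{d}{\longrightarrow}N(0,1).
\]
Under $H_0$, take $\sigma_i=1$ and write $\mb W=\mb P\du\mb P$ and $\mb d=\di(\mb P)$. The quantities in \eqref{ab} are then
\begin{align*}
\mu_1={}&3\tr\mb W+\nu_4\tr\mb W^2,\\
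\mu_2={}&n^{-1}\big((n-p)^2+2(n-p)+\nu_4\tr\mb W\big),\\
\Theta_{11}={}&72\,\mb d'\mb W\mb d+24\tr\mb W^2
 +\nu_4\big(96\tr(\mb P\mb D_{\mb P}\mb P\mb P^{\du3})+72\tr\mb W^3+36\,\mb d'\mb W^2\mb d\big)\\
&+\nu_4^2\big(18\tr\mb W^4+16\tr((\mb P^{\du3}\mb P)^2)\big)\\
&+\nu_6\big(12\tr((\mb P\mb D_{\mb P}\mb P)\du\mb W^2)+16\tr(\mb P\mb P^{\du3}\mb P^{\du3})\big)
 +\nu_8\mb 1'\mb P^{\du4}\mb P^{\du4}\mb 1,\\
\Theta_{22}={}&n^{-2}\big(8(n-p)^3+4\nu_4(n-p)^2\tr\mb W\big),\\
\Theta_{12}={}&\frac{n-p}{n}\big(24\tr\mb W+16\nu_4\tr(\mb P\mb P^{\du3})
 +12\nu_4\tr((\mb P\mb D_{\mb P}\mb P)\du\mb P)+2\nu_6\mb d'\mb P^{\du4}\mb 1\big).
\end{align*}
\end{thm}

These are exactly the constants of \cite{BPY}. Without $H_0$, the constants are given by \eqref{mean} and \eqref{cov}.

\subsection{Remarks on the conditions}

Conditions (C1) and (C2) are not printed in \cite[Theorem 2.1]{BPY}. The following remarks explain why they are included. None of the remarks is used in Section 3.

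\begin{remark}
\emph{Both conditions are used in the original proof.} Section 3.1 of \cite{BPY} treats $\|\mb A\|$ as bounded when it applies the graph bound, and takes $\Var T_2$ to be of order $n$, which keeps $q$ away from zero. This gives (C1). It also takes the variance of each nontrivial linear combination of $T_1$ and $T_2$ to be of exact order $n$. For the combination required by the delta method, this is (C2).
\end{remark}

\begin{remark}
\emph{Without such conditions the statement is false.} Let $H_0$ hold, let $\mb X=\mb 1$, and let $\xi_i=\pm1$ with equal probabilities. Then $\he_i=\xi_i-\bar\xi$ and $T=4\bar\xi^2/(1-\bar\xi^2)$, so $nT\stackrel{d}{\to}4\chi_1^2$. Next let the $\xi_i$ be normal, let $\mb X=(0,\dots,0,1)'$, and let $\sigma_1=\sigma_2=n$ and $\sigma_i=1$ for $i>2$. Then $(T+1)/n$ converges in law to the bounded nonconstant variable $(\xi_1^4+\xi_2^4)/(\xi_1^2+\xi_2^2)^2$. By the convergence of types theorem, no centering and scaling gives a standard normal limit in either example.
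\end{remark}

\begin{remark}
\emph{Condition {\rm(C1)} always holds under $H_0$.} More generally, it holds when $\max_i\sigma_i/\min_i\sigma_i$ is bounded, because $\|\mb A\|\le\max_i\sigma_i$ and $q=n^{-1}\sum_ip_{ii}\sigma_i^2\ge(1-p/n)\min_i\sigma_i^2$.
\end{remark}

\begin{remark}
\emph{Condition {\rm(C2)} always holds if the support of $\xi_1$ has at least five points.} In that case the monic orthogonal polynomials $h_0,\dots,h_4$ of $\xi_1$ satisfy $\gamma=\min_r\E h_r(\xi_1)^2\in(0,1]$. For multi-indices $m$ with $m_1+\cdots+m_n=4$, the variables $Y_m=\prod_jh_{m_j}(\xi_j)$ are orthogonal to each other and to all polynomials of degree at most three, and $\E Y_m^2\ge\gamma^4$. By \eqref{ab}, $\mu_2^2b$ is the variance of $T_1$ minus a multiple of $Q$. Up to a polynomial of degree at most three, this difference equals $\sum_m\binom4m t_mY_m$, where $t_m=\sum_i\prod_ja_{ij}^{m_j}$. Hence, by the multinomial theorem,
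\[
\mu_2^2b\ge\gamma^4\sum_m\binom4m t_m^2=\gamma^4\sum_{i,l}b_{il}^4\ge\gamma^4\sum_ib_{ii}^4\ge\gamma^4nq^4.
\]
Since $\mu_2\le(3+|\nu_4|)nq^2$ by \eqref{mean}, (C2) follows. So for such errors the theorem holds under $H_0$, for every design, exactly as stated in \cite{BPY}.
\end{remark}

\section{Proof Of The Main Theorem}

We first show that linear combinations of $T_1$ and $Q$ are asymptotically normal. We then compute the constants, and finally pass to the ratio $T$.

\subsection{The asymptotic normality of the power sums}

\begin{definition}
Let $G$ be a bipartite graph, with multiple edges allowed, whose edges $(u,v)$ join a vertex $u\in I$ to a vertex $v\in J$. Its \emph{graph sum} is
\[
S(G)=\sum_{x:\,I\cup J\to\{1,\dots,n\}}\ \prod_{\text{edges }(u,v)}a_{x(u)x(v)}.
\]
\end{definition}

\begin{lemma}\label{euler}
If $G$ is connected, all its degrees are positive and even, and $\|\mb A\|\le1$, then $|S(G)|\le n$.
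\end{lemma}

\begin{proof}
By Euler's theorem, some closed walk $v_1,v_2,\dots,v_m,v_1$ with $v_1\in I$ uses every edge exactly once. It alternates between $I$ and $J$ and visits every vertex, so
\[
S(G)=\sum_{x_1,\dots,x_m=1}^n a_{x_1x_2}a_{x_3x_2}\cdots a_{x_{m-1}x_m}a_{x_1x_m}\prod_{s<t:\ v_s=v_t}1\{x_s=x_t\}.
\]
For each pair $s<t$ in the last product take an independent uniform vector $\eta^{st}\in\{-1,1\}^n$, and write $1\{x_s=x_t\}=\E\eta^{st}_{x_s}\eta^{st}_{x_t}$. For each $t$, collect the signs evaluated at $x_t$ into a diagonal matrix $\mb R_t$ with diagonal entries $\pm1$. Then
\[
S(G)=\E\tr(\mb R_1\mb A\mb R_2\mb A'\cdots\mb R_{m-1}\mb A\mb R_m\mb A'),
\]
and the matrix under the trace has norm at most one.
\end{proof}

Recall that joint cumulants are defined recursively by
\begin{equation}\label{mc}
\E\prod_{c\in C}Z_c=\sum_{\pi}\prod_{V\in\pi}\kappa(Z_c:c\in V),
\end{equation}
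where $\pi$ runs over the partitions of the finite set $C$. We write $\kappa_k(Z)$ when all $k$ arguments equal $Z$. Cumulants are multilinear, and they vanish when the arguments split into two independent groups. Therefore
\begin{equation}\label{res}
\kappa(\he_{i_1},\dots,\he_{i_s})=\nu_s\sum_{j=1}^na_{i_1j}\cdots a_{i_sj},
\end{equation}
which is zero for odd $s$ by symmetry.

Now let $C$ be a table of cells with rows $C_1,\dots,C_k$. A partition $\pi$ of $C$ defines a bipartite graph $G_\pi$: the class $I$ consists of the rows, the class $J$ of the blocks of $\pi$, and each cell is an edge from its row to its block. The Leonov--Shiryaev formula \cite{LS} reads
\begin{equation}\label{ls}
\kappa\Big(\prod_{c\in C_1}Z_c,\dots,\prod_{c\in C_k}Z_c\Big)=\sum_{\pi:\ G_\pi\text{ connected}}\ \prod_{V\in\pi}\kappa(Z_c:c\in V).
\end{equation}
To see it, group the terms of \eqref{mc} according to how the components of $G_\pi$ partition the rows. This shows that the right sides of \eqref{ls} satisfy the recursion that defines the left sides.

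\begin{lemma}\label{cum}
Let $F=\alpha_1T_1+\alpha_2Q$, where $|\alpha_1|,|\alpha_2|\le K$ and $\|\mb A\|\le1$. Let $\xi_1$ have any symmetric law with $M_{4k}<\infty$, not necessarily of variance one. Then $\kappa_k(F)/n$ is a linear combination of the products $M_{s_1}\cdots M_{s_l}$ of even moments with $s_1+\cdots+s_l\le4k$. The coefficients do not depend on the law, and are bounded in terms of $k$ and $K$. In particular,
\begin{equation}\label{key}
|\kappa_k(F)|\le c_{k,K}\,n\,(1+M_{4k}).
\end{equation}
\end{lemma}

\begin{proof}
For $r_1,\dots,r_k\in\{2,4\}$, apply \eqref{ls} to the table whose $t$-th row holds $r_t$ copies of $\he_{i_t}$. Insert \eqref{res} and sum over $i_1,\dots,i_k$. There is one free index $i$ for each row and one free index $j$ for each block, so
\[
\kappa\Big(\sum_i\he_i^{r_1},\dots,\sum_i\he_i^{r_k}\Big)=\sum_\pi S(G_\pi)\prod_{V\in\pi}\nu_{|V|}.
\]
Here $\pi$ runs over the partitions into blocks of even size with $G_\pi$ connected. Their number is bounded in terms of $k$. The degrees of $G_\pi$ are the row lengths and the block sizes, so $|S(G_\pi)|\le n$ by Lemma \ref{euler}. The first assertion follows by multilinearity, on expressing each $\nu_s$ through moments. For \eqref{key}, use Lyapunov's inequality $M_s\le M_{4k}^{s/(4k)}$.
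\end{proof}

\begin{lemma}\label{clt}
Let $\xi_1$ be as in Theorem \ref{main}, and let $F$ be as in Lemma \ref{cum} with $K$ independent of $n$. If $\liminf n^{-1}\Var F>0$, then $(F-\E F)/\sqrt{\Var F}\stackrel{d}{\to}N(0,1)$.
\end{lemma}

\begin{proof}
Use a tilde for quantities computed from the symmetric variables $\xi_j1\{\xi_j^8\le n\}$, and put $\delta_n=\E[\xi_1^81\{\xi_1^8>n\}]\to0$. Then $\Pr(\widetilde F\ne F)\le\delta_n$, and $|M_s-\widetilde M_s|\le n^{s/8-1}\delta_n$ for $s\le8$. Lemma \ref{cum} with $k=1$ and $k=2$ gives
\[
\E\widetilde F-\E F=O(\sqrt n\,\delta_n),\qquad \Var\widetilde F-\Var F=O(n\delta_n).
\]
For $k\ge3$, dominated convergence gives
\[
n^{1-k/2}\widetilde M_{4k}=\E\big[\xi_1^8\,(\xi_1^8/n)^{k/2-1}1\{\xi_1^8\le n\}\big]\to0,
\]
so $\kappa_k(\widetilde F)=o(n^{k/2})$ by \eqref{key}. Thus the cumulants of $(\widetilde F-\E F)/\sqrt{\Var F}$ tend to $0,1,0,0,\dots$. Its moments therefore tend to those of $N(0,1)$, and the moment convergence theorem completes the proof.
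\end{proof}

\subsection{The expectations}

By \eqref{mc} and \eqref{res},
\[
\E\he_i^2\he_l^2=b_{ii}b_{ll}+2b_{il}^2+\nu_4\sum_ja_{ij}^2a_{lj}^2.
\]
Summing over $i=l$, and then over all pairs $(i,l)$, we get
\begin{equation}\label{mean}
\begin{aligned}
\mu_1&=3\sum_ib_{ii}^2+\nu_4\sum_{i,j}a_{ij}^4,\\
n\mu_2&=(\tr\mb B)^2+2\tr\mb B^2+\nu_4\sum_j\Big(\sum_ia_{ij}^2\Big)^2.
\end{aligned}
\end{equation}
Under $H_0$ we have $\mb A=\mb B=\mb P$, and these are the values in Theorem \ref{main}.

\subsection{The variances and covariance}

Apply \eqref{ls} to two rows, filled with copies of $\he_i$ and of $\he_l$. By \eqref{res}, a block with $r\ge1$ cells in the first row and $s\ge1$ in the second contributes the $(i,l)$ entry of
\[
\mb C_{rs}=\nu_{r+s}\mb A^{\du r}(\mb A^{\du s})'.
\]
In particular $\mb C_{11}=\mb B$. For rows of lengths $r$ and $s$, the partitions in which every block meets both rows contribute the $(i,l)$ entry of $\Gamma_{rs}$, where
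\begin{align*}
\Gamma_{22}&=2\mb B^{\du2}+\mb C_{22},\qquad\qquad \Gamma_{42}=8\mb B\du\mb C_{31}+\mb C_{42},\\
\Gamma_{44}&=24\mb B^{\du4}+72\mb B^{\du2}\du\mb C_{22}+18\mb C_{22}^{\du2}+16\mb C_{31}\du\mb C_{13}+16\mb B\du\mb C_{33}+\mb C_{44}.
\end{align*}
Each coefficient counts the ways of choosing blocks of the indicated shapes. In the last line the counts are $4!$, $2\binom42^2$, $\frac12\binom42^2$, $4^2$, $4^2$ and $1$.

When $G_\pi$ is connected, an even block lying inside one row must be a pair in a row of length four, and that row contains only one such block. The pair can be chosen in six ways, and it contributes $b_{ii}$ or $b_{ll}$. Summing over $i$ and $l$, with $\mb d=\di(\mb B)$, gives
\begin{equation}\label{cov}
\begin{aligned}
\Theta_{11}&=\Var T_1=\mb 1'\Gamma_{44}\mb 1+12\,\mb 1'\Gamma_{42}\mb d+36\,\mb d'\Gamma_{22}\mb d,\\
\Theta_{12}&=2q\Cov(T_1,Q)=2q\,(\mb 1'\Gamma_{42}\mb 1+6\,\mb d'\Gamma_{22}\mb 1),\\
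\Theta_{22}&=4q^2\Var Q=4q^2\,\mb 1'\Gamma_{22}\mb 1.
\end{aligned}
\end{equation}

Under $H_0$ we have $q=(n-p)/n$, $\mb W\mb 1=\mb d$ and $\mb d'\mb d=\tr\mb W$. Using $\mb P^2=\mb P$ and $\mb 1'(\mb M\du\mb N)\mb 1=\tr(\mb M\mb N')$, the six terms become
\begin{align*}
\mb 1'\Gamma_{22}\mb 1&=2(n-p)+\nu_4\tr\mb W,\\
\mb d'\Gamma_{22}\mb 1&=2\tr\mb W+\nu_4\mb d'\mb W\mb d,\\
\mb d'\Gamma_{22}\mb d&=2\,\mb d'\mb W\mb d+\nu_4\mb d'\mb W^2\mb d,\\
\mb 1'\Gamma_{42}\mb 1&=8\nu_4\tr(\mb P\mb P^{\du3})+\nu_6\mb d'\mb P^{\du4}\mb 1,\\
\mb 1'\Gamma_{42}\mb d&=8\nu_4\tr(\mb P\mb D_{\mb P}\mb P\mb P^{\du3})+\nu_6\mb d'\mb W\mb P^{\du4}\mb 1,\\
\mb 1'\Gamma_{44}\mb 1&=24\tr\mb W^2+72\nu_4\tr\mb W^3+18\nu_4^2\tr\mb W^4+16\nu_4^2\tr((\mb P^{\du3}\mb P)^2)\\
&\quad+16\nu_6\tr(\mb P\mb P^{\du3}\mb P^{\du3})+\nu_8\mb 1'\mb P^{\du4}\mb P^{\du4}\mb 1.
\end{align*}
Since $\mb W\mb d=\di(\mb P\mb D_{\mb P}\mb P)$ and $\mb P^{\du4}\mb 1=\di(\mb W^2)$, substitution in \eqref{cov} gives the matrix $\Theta$ of Theorem \ref{main}.

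\subsection{Completion of the proof}

Rescale the $\sigma_i$ so that $\|\mb A\|=1$. Then $q\le1$, and $q$ is bounded away from zero by (C1). Lemma \ref{cum} gives $\mu_1=O(n)$ and $\Var Q=O(n)$. As $\E Q=nq$, we have $\mu_2=nq^2+O(1)$, so $\rho=\mu_1/\mu_2$ is bounded. Expanding $Q^2$ about $\E Q$ gives
\[
T_2-\mu_2=2q(Q-\E Q)+R,\qquad R=\frac{(Q-\E Q)^2-\Var Q}{n},\qquad \E|R|=O(1).
\]
In particular $T_2/\mu_2\to1$ in probability.

Put $F=T_1-2q\rho Q$. Then $\Var F=\mu_2^2b$ by \eqref{ab}, so $\liminf n^{-1}\Var F>0$ by (C2). On the event $Q\ne0$, whose probability tends to one, we have $T-a=(T_1-\rho T_2)/T_2$, that is,
\[
\frac{T-a}{\sqrt b}=\frac{\mu_2}{T_2}\cdot\frac{F-\E F-\rho R}{\sqrt{\Var F}}.
\]
By Lemma \ref{clt} and Slutsky's theorem, the right side converges in law to $N(0,1)$. \qed

\end{document}
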